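\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{algorithm}[Theorem]{Algorithm}
\newtheorem{remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\nnz}{\operatorname{nnz}}

\begin{document}

\title[Coefficient-robust auxiliary spaces]{Coefficient-Robust Auxiliary Space Preconditioners for High-Order Finite Element Methods: A Construction and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when Lagrange finite elements of a fixed degree $k\ge2$ for $-\nabla\cdot(\alpha\nabla u)=f$ can be preconditioned by low-order Poisson solvers if the mesh does not resolve the scalar coefficient $\alpha$. On shape-regular simplicial meshes we construct an explicit graph Laplacian that is equivalent to the stiffness matrix, uniformly in the mesh size and the contrast, whenever $\alpha$ is quasiconvex on each element. This allows one planar interface per element, in any position. For general $\alpha$ the condition number is $O(\chi)$, where $\chi$ is the largest ratio of the arithmetic to the harmonic mean of $\alpha$ on an element. On uniform meshes in dimension $d=2,3$, this order is optimal among preconditioners built from an M-matrix solve and a transfer operator with $O(N)$ nonzeros, $N$ being the number of unknowns. Robustness for all $\alpha$ needs on the order of $N^{2-1/d}$ nonzeros, which is enough to represent the exact inverse. Finally, any preconditioner of nearly linear cost with condition number $O(\chi^{1-\delta})$, $\delta>0$, would solve dense $n\times n$ systems in nearly $n^2$ arithmetic operations if $d=2$, and sparse ones in nearly $n^{3/2}$ if $d=3$. Here the integer data and a solution are polynomially bounded, and the residual is inverse polynomial.
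\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Fast solvers are available for the Poisson equation discretized by linear finite elements, and the auxiliary space method of Xu~\cite{Xu96} uses them as building blocks for harder problems. Lee, Leng and Zhang~\cite{LLZ} apply this idea to Lagrange elements of higher degree. They combine a Gauss--Seidel sweep with a correction from the linear element space, prove mesh-independent convergence for the Laplacian, and observe good parallel scalability. They also list the properties that an ideal preconditioner should have. Among them are low cost and convergence independent of physical parameters. We study whether these two properties are compatible for the simplest physical parameter, a scalar diffusion coefficient $\alpha$.

For linear elements they are. On a shape-regular mesh the stiffness matrix is equivalent to a weighted graph Laplacian for every $\alpha$, and such matrices can be preconditioned in nearly linear time~\cite{KS}. Boman, Hendrickson and Vavasis~\cite[Theorem 5.1]{BHV} give a graph approximation for every degree, but their bound is proportional to the contrast of $\alpha$ inside an element. They therefore ask that the mesh follow the material interfaces. Low-order refined preconditioners~\cite{PKD} and recent coefficient-robust Schwarz methods~\cite{LZ} are likewise aimed at coefficients that the mesh resolves. When an interface cuts through high-order elements, the basis functions can become almost linearly dependent in the energy norm. This difficulty is well known for immersed methods; see~\cite{dP17,dP23}. Spectral coarse spaces~\cite{GenEO} give robust convergence for arbitrary coefficients, but do not guarantee a cheap coarse problem. Large jumps and higher-order discretizations both appear among the challenges for fast solvers in~\cite[\S2.1]{Simons}.

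In this paper, we prove three results for Lagrange elements of a fixed degree $k\ge2$ with exact integration. Let $N$ be the number of unknowns, and let $\chi$ be the largest ratio of the arithmetic mean of $\alpha$ to its harmonic mean on one element.

(1) We construct a weighted graph Laplacian on the evenly spaced nodes of the finite element space. On shape-regular meshes it gives a uniformly bounded condition number if $\alpha$ is quasiconvex on every element. This covers one planar interface per element, with any contrast and arbitrarily small cuts, as well as one convex pore or insulating crack per element. For arbitrary $\alpha$ the condition number is $O(\chi)$, and so is the convergence constant of the two-level method in~\cite{LLZ}.

(2) On uniform meshes in dimension $d=2,3$, the order $\chi$ cannot be improved by any choice of auxiliary M-matrix and of a transfer operator with $O(N)$ nonzeros. Both may depend on $\alpha$ in any way. The condition number stays unbounded until the transfer operator has on the order of $N^{2-1/d}$ nonzeros, and at that size the exact inverse is available. Unboundedness occurs already for two materials of which the better conductor is convex in each element. These statements are unconditional; see Table~\ref{tab}.

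(3) Improving $\chi$ to $\chi^{1-\delta}$ at nearly linear cost, by a method of any kind, would give new algorithms for general linear systems with polynomially bounded integer data and solution. An inverse polynomial residual would cost nearly $n^2$ arithmetic operations for dense systems if $d=2$, and nearly $n^{3/2}$ for systems with $O(n)$ nonzeros if $d=3$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{Worst-case condition number of the best Poisson-based preconditioner of fixed, sufficiently large density (Definition~\ref{def:pb}), on fine uniform meshes in dimension two or three.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Coefficient on each element & $k=1$ & $k\ge2$\\ \hline
Two materials, planar interface & $O(1)$ & $O(1)$\\
Two materials, poorer conductor convex & $O(1)$ & $O(1)$\\
Two materials, better conductor convex & $O(1)$ & unbounded\\
Ratio of means at most $\chi$ & $O(1)$ & of exact order $\chi$\\ \hline
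\end{tabular}
\end{table}

The closest predecessor of (1) is~\cite{BHV}. Our construction uses Bernstein moments of the coefficient, which are familiar from matrix assembly~\cite{AAD}, and a low-order operator on the B\'ezier net, as in bound-preserving transport schemes~\cite{LKSM}. The closest predecessor of (3) is the work of Kyng and Zhang~\cite{KZ}, who reduce general systems to truss, multicommodity and total variation matrices. Hardness of very crude approximate solution is studied in~\cite{BV}. In our setting the equation is scalar and isotropic and the mesh is uniform, so the difficulty is created by raising the degree from one to two. For (2) we lay out an expander code with long wires, an idea also used for geometrically local codes~\cite{LWH}.

Throughout the paper, $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $d$, $k$ and the shape regularity of the mesh unless stated otherwise. We write $X\simeq Y$ if $X\lesssim Y\lesssim X$. The symbols $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ denote the usual vector norms, $|E|$ is the measure or cardinality of a set, and $\nnz$ counts nonzero entries. Inequalities between symmetric matrices refer to quadratic forms. Costs are counted in exact arithmetic operations.

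In \S\ref{sec:alg} we describe the two algorithms, and in \S\ref{sec:upper} we estimate their convergence. In \S\ref{sec:real} we show how a coefficient can encode a given matrix. The lower bound for auxiliary space methods is proved in \S\ref{sec:lower}, and general algorithms are treated in \S\ref{sec:hard}.

\section{Two auxiliary space algorithms}\label{sec:alg}

Let $\Omega\subset\R^d$ be a bounded polyhedral domain with a conforming shape-regular simplicial mesh $\Th$. Let $\alpha$ be a positive measurable function such that $\alpha$ and $1/\alpha$ are bounded. Denote by $V_h\subset H^1_0(\Omega)$ the continuous piecewise polynomials of degree at most $k$. We seek $u\in V_h$ such that
\begin{equation}\label{eq:prob}
a(u,v):=\int_\Omega\alpha\,\nabla u\cdot\nabla v\,dx=f(v)\qquad\forall\,v\in V_h .
\end{equation}
We write $\|v\|_a^2=a(v,v)$, and $a_T$ for the contribution of an element $T$ of diameter $h_T$. Let $\phi_1,\dots,\phi_N$ be the Lagrange basis for the evenly spaced nodes and let $A$ be the stiffness matrix. Functions in $V_h$ are identified with their vectors of nodal values. We set
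\[
\chi=\max_{T\in\Th}\Big(\frac1{|T|}\int_T\alpha\,dx\Big)\Big(\frac1{|T|}\int_T\alpha^{-1}\,dx\Big).
\]
Jumps of $\alpha$ across element boundaries do not affect $\chi$.

\begin{algorithm}[The Two-Level Method of~\cite{LLZ}]\label{alg:two}
Correct the current iterate by an exact solve in the space $V_H\subset V_h$ of piecewise linear functions. Then apply one Gauss--Seidel sweep in the basis $\{\phi_i\}$.
\end{algorithm}

The second algorithm uses a larger auxiliary space. Let $T$ have vertices $x_0,\dots,x_d$ and barycentric coordinates $\lambda=(\lambda_0,\dots,\lambda_d)$. For a multi-index $\gamma$ with $|\gamma|=\sum\gamma_i$, let $b_\gamma=(|\gamma|!/\gamma!)\lambda^\gamma$ be the Bernstein polynomial. Write
\[
v|_T=\sum_{|\gamma|=k}c_\gamma b_\gamma
\]
and attach $c_\gamma$ to the node $\sum_i\gamma_ix_i/k$. The function $v$ belongs to $V_h$ exactly when these coefficients agree at shared nodes and vanish at boundary nodes. Hence $v=\Pi_Bc$, where $\Pi_B$ is an invertible $N\times N$ matrix with a bounded number of nonzeros in each row. With $e_i$ the unit multi-indices, define a symmetric matrix $L_B$ by
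\begin{equation}\label{eq:LB}
c^TL_Bc=\sum_{T\in\Th}\ \sum_{|\beta|=k-1}h_T^{-2}\Big(\int_T\alpha\,b_\beta^2\,dx\Big)\sum_{i<j}\big(c_{\beta+e_i}-c_{\beta+e_j}\big)^2 .
\end{equation}
This is a weighted graph Laplacian with Dirichlet conditions and $O(N)$ edges.

\begin{algorithm}[The B\'ezier Net Preconditioner]\label{alg:bez}
Precondition $A$ by $B_B=\Pi_BL_B^{-1}\Pi_B^T$.
\end{algorithm}

Our lower bound concerns the following class. Recall that a Stieltjes matrix is a symmetric positive definite matrix with nonpositive off-diagonal entries.

\begin{definition}[Poisson-Based Preconditioners]\label{def:pb}
A positive definite $N\times N$ matrix $B$ is a \emph{Poisson-based preconditioner of density $s$} if
\[
B=\Pi L^{-1}\Pi^T,\qquad \nnz(\Pi)\le sN,
\]
for a Stieltjes matrix $L$ of any order and a real matrix $\Pi$.
\end{definition}

Neither $L$ nor $\Pi$ has to be local, and $L$ may be dense. The class is closed under sums, for which the densities add. It contains Jacobi and patch smoothers, with $L=I$ and the factors of the local inverses as columns of $\Pi$. Up to spectral equivalence, it also contains corrections from linear elements with any scalar coefficient on any shape-regular auxiliary mesh. In particular it covers Algorithm~\ref{alg:bez} and the additive form of Algorithm~\ref{alg:two}. We denote by $\kappa(BA)$ the ratio of the extreme eigenvalues of $BA$.

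\section{Convergence rate estimates}\label{sec:upper}

A function is \emph{quasiconvex} on $T$ if its sublevel sets in the interior of $T$ are convex. A function with two values is quasiconvex exactly when the set where it takes the smaller value is convex. The main step of this section is that the Bernstein basis stays stable under every such weight.

We use the Remez inequality of Brudnyi and Ganzburg~\cite{BG}. For a convex body $U\subset\R^d$, a nonzero polynomial $g$ of degree at most $r$ with $r\ge1$, and $\tau>0$, it states that
\begin{equation}\label{eq:remez}
\big|\{y\in U:|g(y)|\le\tau\sup\nolimits_U|g|\}\big|\le4d\,\tau^{1/r}|U| .
\end{equation}

\begin{Lemma}\label{lem:bern}
Let $\alpha$ be quasiconvex on a simplex $T$ and let $g=\sum_{|\beta|=r}g_\beta b_\beta$. Then
\[
\sum_{|\beta|=r}g_\beta^2\int_T\alpha\,b_\beta^2\,dx\le C(d,r)\int_T\alpha\,g^2\,dx .
\]
\end{Lemma}

\begin{proof}
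We may assume $r\ge1$ and $g\neq0$. For an interior point $x$ of $T$, put
\[
U(x)=\{y\in\R^d:\ |\lambda_i(y)-\lambda_i(x)|\le\tfrac12\lambda_i(x),\ i=0,\dots,d\}.
\]
This is a scaled Macbeath region~\cite{Mac}. It is a convex body in the interior of $T$, symmetric about $x$.

We first claim that
\begin{equation}\label{eq:b1}
\sum_\beta g_\beta^2\,b_\beta(x)^2\lesssim\sup_{U(x)}g^2 .
\end{equation}
Consider the polynomial $\widehat g(t)=\sum_\beta g_\beta b_\beta(x)t^\beta$ on the fixed cube $[1,5/4]^{d+1}$. By equivalence of norms, the left side of \eqref{eq:b1} is $\lesssim\sup\widehat g^{\,2}$. Given $t$ in the cube, let $\sigma=\sum_it_i\lambda_i(x)\in[1,5/4]$ and define $y$ by $\lambda_i(y)=t_i\lambda_i(x)/\sigma$. Then $y\in U(x)$ and $\widehat g(t)=\sigma^rg(y)$. This proves \eqref{eq:b1}.

Next, quasiconvexity gives $\alpha(x)\le\max\{\alpha(y),\alpha(2x-y)\}$ for $y\in U(x)$. Hence $\alpha\ge\alpha(x)$ on at least half of $U(x)$. By \eqref{eq:remez} with $\tau=(16d)^{-r}$, we have $|g|>\tau\sup_{U(x)}|g|$ on at least three quarters of $U(x)$. Both inequalities hold on at least a quarter of $U(x)$, and so
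\begin{equation}\label{eq:b2}
\alpha(x)\sum_\beta g_\beta^2\,b_\beta(x)^2\lesssim\frac1{|U(x)|}\int_{U(x)}\alpha\,g^2\,dy .
\end{equation}

Finally, if $y\in U(x)$, then $\frac23\lambda_i(y)\le\lambda_i(x)\le2\lambda_i(y)$ for all $i$. Therefore
\[
\tfrac23\,(U(y)-y)\subset U(x)-x\subset2\,(U(y)-y).
\]
It follows that $x\in y+2(U(y)-y)$ and $|U(x)|\ge(2/3)^d|U(y)|$. Thus, for each $y$,
\[
\int_{\{x:\ y\in U(x)\}}\frac{dx}{|U(x)|}\le3^d .
\]
Integrating \eqref{eq:b2} over $T$ and exchanging the integrals completes the proof.
\end{proof}

For a general coefficient we use a simpler estimate. For a polynomial $v$ of degree at most $k$, equivalence of norms gives $\sup_T|\nabla v|\lesssim|T|^{-1}\int_T|\nabla v|\,dx$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:chi}
\Big(\int_T\alpha\,dx\Big)\sup_T|\nabla v|^2\lesssim\chi\,a_T(v,v).
\end{equation}

\begin{Theorem}[Uniform Convergence]\label{thm:upper}
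Let $k\ge1$ and let $\Th$ be shape-regular.
\begin{enumerate}
\item[(i)] If $\alpha$ is quasiconvex on every element, or if $k=1$, then $\kappa(B_BA)\lesssim1$.
\item[(ii)] For every $\alpha$, we have $\kappa(B_BA)\lesssim\chi$.
\item[(iii)] For every $\alpha$, the error operator $\mathcal E$ of Algorithm~\ref{alg:two} satisfies $\|\mathcal E\|_a^2=1-1/K$ with $K\lesssim\chi$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $v=\Pi_Bc$. On an element $T$,
\[
\nabla v=\sum_{|\beta|=k-1}\mathbf g_\beta\,b_\beta,\qquad \mathbf g_\beta=k\sum_{i=0}^dc_{\beta+e_i}\nabla\lambda_i .
\]
Since $\mathbf g_\beta\cdot(x_i-x_j)=k(c_{\beta+e_i}-c_{\beta+e_j})$, shape regularity shows that the contribution of $T$ to \eqref{eq:LB} is equivalent to
\[
\ell_T:=\sum_\beta|\mathbf g_\beta|^2\int_T\alpha\,b_\beta^2\,dx .
\]
The Cauchy--Schwarz inequality gives $a_T(v,v)\lesssim\ell_T$. If $k=1$, the two quantities are equal. If $\alpha$ is quasiconvex, Lemma~\ref{lem:bern} applied to each component of $\nabla v$ gives $\ell_T\lesssim a_T(v,v)$. In general $|\mathbf g_\beta|\lesssim\sup_T|\nabla v|$, so \eqref{eq:chi} gives $\ell_T\lesssim\chi\,a_T(v,v)$. Summing over $T$ compares $L_B$ with $\Pi_B^TA\Pi_B$ and proves (i) and (ii).

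For (iii), let $V_0=V_H$ and $V_i=\operatorname{span}\{\phi_i\}$, with $a$-orthogonal projections $P_i$. The identity of Xu and Zikatanov~\cite{XZ} (see also~\cite[Theorem 4.1]{LLZ}) states that
\begin{equation}\label{eq:xz}
K=\sup_{\|v\|_a=1}\ \inf_{v=\sum v_i,\ v_i\in V_i}\ \sum_{i=0}^N\Big\|P_i\sum_{j\ge i}v_j\Big\|_a^2 .
\end{equation}
Take for $v_0$ the linear interpolant of $v$, and write $v-v_0=\sum w_i\phi_i$. For nodes in $T$ we have $|w_i|\lesssim h_T\sup_T|\nabla v|$. Hence $\sum_i\|w_i\phi_i\|_a^2\lesssim\chi\|v\|_a^2$ by \eqref{eq:chi}. The term $i=0$ in \eqref{eq:xz} is at most $\|v\|_a^2$. The other terms add up to $\lesssim\sum_i\|w_i\phi_i\|_a^2$, because each $\phi_i$ overlaps a bounded number of basis functions.
\end{proof}

\begin{remark}[Cost and Scope]\label{rem:cost}
Given the moments in \eqref{eq:LB}, the randomized factorization of~\cite{KS} produces, with high probability, an operator equivalent to $L_B^{-1}$ within an absolute constant. Its construction and application cost $O(N\log^3N)$ operations for arbitrary weights. Under (i), the conjugate gradient method thus solves \eqref{eq:prob} at nearly linear cost per digit, independently of the contrast and of the position of the cuts. The inequality of Lemma~\ref{lem:bern} is linear in $\alpha$, so (i) extends to sums of quasiconvex functions. It is also preserved by uniformly bi-Lipschitz deformations of the mesh. It therefore applies to curved interfaces that are represented isoparametrically as images of planar cuts, as in~\cite{Leh}.
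\end{remark}

\begin{remark}[A Single Cut and Algorithm~\ref{alg:two}]
For $k\ge2$, statement (i) has no analogue for the two-level method. Fix a mesh with an element $T$ in the interior of $\Omega$. Let $\alpha=\varepsilon^{-d-2}$ on the corner $\{\lambda_0>1-\varepsilon\}$ of $T$, and $\alpha=1$ elsewhere. The $k$-th power $v$ of the hat function at $x_1$ has bounded energy as $\varepsilon\to0$. The Lagrange functions of $x_0$ and $x_1$ have nonzero gradients at $x_0$. Since $v(x_1)-v(x_0)=1$, every splitting in \eqref{eq:xz} has $\sum\|v_i\|_a^2\ge c\,\varepsilon^{-2}$. Moreover $\|v_i\|_a\le\|P_i\sum_{j\ge i}v_j\|_a+\sum_{j>i}\|v_j\|_a$. As $N$ is fixed, $K\to\infty$.
\end{remark}

\section{Representation of matrices by coefficients}\label{sec:real}

From now on $d\in\{2,3\}$, $k\ge2$, and $\Omega$ is the unit cube with the uniform Kuhn mesh of size $h$. A dilation multiplies $A$ by a constant, so in the proofs we take $\Omega=(0,1/h)^d$. The mesh is then cut out by the hyperplanes on which a coordinate, or a difference of two coordinates, is an integer. Extended to $\R^d$, it is invariant under integer translations and under reflections in lattice points.

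\subsection{An element that forms a mean}

Fix $\mu\in\{1,k-1\}$ and put $r=(k-1)/\mu$. Choose distinct points $t_1,\dots,t_r\in(0,1)$ so close to $0$ that the polynomial of degree $k$
\[
F(t)=\int_0^t\prod_{j=1}^r(\tau-t_j)^\mu\,d\tau
\]
satisfies $F(1)>0$. Choose $t_*\in(0,1)$ with $2F(t_*)=F(1)$. Fix a mesh simplex $T$ with vertices $x_0,\dots,x_d$. Let $\ell$ be the affine function with $\ell(x_1)=0$, $\ell(x_2)=1$, and $\ell=t_*$ at the other vertices. The functional
\[
\Gamma(p)=2p(x_0)-p(x_1)-p(x_2)
\]
vanishes on $1$ and on $F(\ell)$. For a parameter $M\ge M_0$, with $M_0=M_0(d,k)$ large, set
\[
\varepsilon=M^{-1/2},\qquad\eta=\varepsilon^{-2\mu-1}=M^{\mu+1/2}.
\]
Let $\alpha=\eta$ on the layers $E_j=\{x\in T:|\ell(x)-t_j|\le\varepsilon\}$, and $\alpha=1$ on the rest of $T$. An integer translate of $T$ with this coefficient is called a \emph{gate}.

\begin{Lemma}\label{lem:gate}
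On a gate, $a_T(F(\ell),F(\ell))\lesssim1$, and $M\,\Gamma(p)^2\lesssim a_T(p,p)$ for every polynomial $p$ of degree at most $k$.
\end{Lemma}

\begin{proof}
We have $|E_j|\lesssim\varepsilon$, and $|\nabla F(\ell)|\lesssim\varepsilon^\mu$ on $E_j$. This gives the first bound.

Use affine coordinates $(\ell,x')$. The hyperplane $\ell=t_j$ meets the interior of $T$. Hence, for small $\varepsilon$, the layer $E_j$ contains a cylinder $(t_j-\varepsilon,t_j+\varepsilon)\times D_j$ with a fixed ball $D_j$. Expand $\nabla p=\sum_{i<k}(\ell-t_j)^i\,\mathbf g_{ji}(x')$. Scaling in $\ell$ gives
\[
\eta\int_{E_j}|\nabla p|^2dx\gtrsim\eta\sum_{i<k}\varepsilon^{2i+1}\|\mathbf g_{ji}\|_{L^2(D_j)}^2\ge M\sum_{i<\mu}\|\mathbf g_{ji}\|_{L^2(D_j)}^2 .
\]
Thus $a_T(p,p)\gtrsim Mq(p)$, where the form $q(p)=\sum_j\sum_{i<\mu}\|\mathbf g_{ji}\|^2_{L^2(D_j)}$ does not depend on $M$.

If $q(p)=0$, each component of $\nabla p$ is divisible by $F'(\ell)$, which has degree $k-1$. So $\nabla p=F'(\ell)\mathbf b$ with a constant vector $\mathbf b$. The Hessian $F''(\ell)\,\mathbf b\,\nabla\ell^T$ is symmetric, and $F''\neq0$ because $k\ge2$. Hence $\mathbf b$ is parallel to $\nabla\ell$, and $p\in\operatorname{span}\{1,F(\ell)\}$. Thus $\Gamma$ vanishes on the kernel of $q$, which in finite dimensions implies $\Gamma^2\lesssim q$.
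\end{proof}

A \emph{network coefficient} with parameter $M$ is a coefficient for which at least one element is a gate and every other element has $\alpha\equiv1$ or $\alpha\equiv\eta$. We use two types:
\begin{itemize}
\item[(L)] $\mu=1$. Then $\eta=M^{3/2}$ and $\chi\simeq\eta\varepsilon=M$.
\item[(C)] $\mu=k-1$. Then $\eta=M^{k-1/2}$, and $\{\alpha=\eta\}$ is convex in every element.
\end{itemize}
Everything below holds for either type.

\subsection{Local systems}

Let $\Lambda\subset\mathbb Z^d$ be a box, whose points we call cells. A \emph{local system} has four unknowns $y_{z,1},\dots,y_{z,4}$ in each cell $z$, and a nonempty set of homogeneous linear equations with coefficients in $\{0,\pm1\}$. Each equation is assigned to one cell, and involves only unknowns of that cell and its nearest neighbors.

\begin{Lemma}\label{lem:local}
There is an integer $R=R(d)$ with the following property. Given a local system, let $Q=\bigcup_{z\in\Lambda}R(z+[0,1]^d)$, and assume $Q\subset\overline\Omega$. There are a network coefficient on $Q$ and distinct mesh vertices $p_{z,0},\dots,p_{z,4}$, $z\in\Lambda$, in the interior of $Q$, such that the functionals $y_{z,i}(v)=v(p_{z,i})-v(p_{z,0})$ satisfy:
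\begin{enumerate}
\item[(a)] For every $v\in V_h$, each equation has residual $\lesssim M^{-1/2}\|v\|_a$ at $y(v)$.
\item[(b)] Every solution $y$ equals $y(v)$ for some $v\in V_h$ supported in $Q$ with $\|v\|_a\lesssim|y|$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Up to translation, a cell is described by its equations and by which of its neighbors exist. There are finitely many such descriptions, and we make one construction for each.

\emph{Step 1: reduction to means.} Give the cell a ground variable $g$, and represent each unknown of the cell or of a neighbor as $w-g$ with a variable $w$. The relation $(w-g)+(w'-g)=w''-g$ is equivalent to
\[
2e=w+w',\qquad2e=w''+g
\]
with a new variable $e$. By means of partial sums, we therefore express the equations of the cell through finitely many relations of the form $2w_0=w_1+w_2$. On solutions, all new variables are linear functions of the old ones.

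\emph{Step 2: drawing.} Form a graph with a node for each variable and a node of degree three for each relation. In the relative interior of every face shared with a neighbor, fix nine rational points, called ports, in positions that do not depend on the cell. One port belongs to $g$, and four belong to the unknowns of each of the two cells. Join every port to its variable. Draw this graph in the unit cube with rational nodes and polygonal arcs, meeting the boundary only at the ports.

If $d=3$, we draw it without crossings. If $d=2$, we allow finitely many simple crossings and remove them by a linear version of the usual crossover circuit~\cite{McC}. Cut out a small disc around a crossing, and call the four loose ends $w_1,\dots,w_4$ in cyclic order. Put a new variable $e$ at the center. On the circle, between consecutive ends, put the three relations
\[
2e=w_1+w_2,\qquad2e=w_2+w_3,\qquad2e=w_3+w_4 .
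\]
They can be connected without crossings. They say exactly that $w_1=w_3$, $w_2=w_4$ and $e=(w_1+w_2)/2$.

Deleting the relation nodes splits the drawing into connected pieces, which we call wires. Each wire carries one variable. We arrange that, in a small ball around each relation node, the three arcs are radii in the directions
\[
d_0=x_0-x_1,\qquad d_1=x_1-x_2,\qquad d_2=x_2-x_0,
\]
with $d_0$ belonging to the variable that has the factor $2$. In the plane this is possible for either cyclic order, since the other two variables may be interchanged.

\emph{Step 3: transfer to the mesh.} Dilate the drawings by a large integer $R$ that takes all nodes and ports to lattice points. At each relation node put a gate $T$, with its vertex $x_0$ at the node. Shift the $i$-th radius so that it starts at $x_i$, and adjust the adjoining segment of the arc. These displacements are bounded independently of $R$.

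Cover the inner half of the $i$-th radius by the chain of mesh simplices
\[
2x_i-T+jd_i,\qquad j=0,1,\dots.
\]
The $j$-th simplex contains the segment from $x_i+jd_i$ to $x_i+(j+1)d_i$. In the barycentric coordinates of $T$, the chain lies in the cone $\{\lambda_l\le0\text{ for all }l\ne i\}$, where $\lambda_i\ge1$. So the three chains are pairwise disjoint, and the $i$-th one meets $T$ only at $x_i$.

Cover the rest of each wire by all closed mesh simplices of the cell that meet it. These parts are at distance $\gtrsim R$ from the gates and from the other wires. For large $R$, the wires of a cell thus become disjoint connected unions of simplices, which we call conductors. They meet the gates only at the intended vertices and do not meet $\partial Q$. Conductors of different cells meet exactly when they share a port. Put $\alpha=\eta$ on the conductors, and $\alpha=1$ on all other elements that are not gates. Let $p_{z,0}$ be the node of $g$, and let $p_{z,i}$ be the node of the variable representing $y_{z,i}$.

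\emph{Step 4: estimates.} Let $q_z(v)$ be the sum of $\int|\nabla v|^2$ over the conductors and of $\Gamma(v)^2$ over the gates, in the cell $z$ and its neighbors. By Lemma~\ref{lem:gate} and $\eta\ge M$, we have $Mq_z(v)\lesssim\|v\|_a^2$. If $q_z(v)=0$, then $v$ is constant on these conductors, the constants agree across the ports, and all the relations hold. Hence the equations of $z$ hold at $y(v)$. Their residuals are therefore $\lesssim q_z(v)^{1/2}$ for every $v$. The constant is uniform, because only finitely many configurations occur and none depends on $M$. This proves (a).

Given a solution $y$, set $g=0$ in all cells. This determines the value of every wire. Let $v$ take that value on the corresponding conductor. On each gate, let $v=c+c'F(\ell)$ match the values at $x_1$ and $x_2$. It then matches the value at $x_0$ as well. Set all remaining nodal values to zero. The conductors carry no energy. By Lemma~\ref{lem:gate}, the energy of any other element is bounded by a constant times the sum of the squared unknowns of its cell and the neighbors. This proves (b).
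\end{proof}

\subsection{General matrices}

The three-dimensional layout in the next lemma follows the idea of Kolmogorov and Barzdin~\cite{KB}.

\begin{Lemma}\label{lem:matrix}
Let $m\ge2$ and $n=m^{d-1}$, and let $H$ be an $n\times n$ matrix with entries in $\{0,\pm1\}$. If $d=3$, assume that every row and column has at most $\Delta$ nonzeros, and let the constants depend on $\Delta$. There are a network coefficient on a mesh cube $Q$ of side $C_1m$ and maps $Y_1,\dots,Y_m:V_h\to\R^n$ with the following properties. Their $nm$ components are differences of values at disjoint pairs of vertices inside $Q$, and
\begin{enumerate}
\item[(a)] $|Y_tv-Y_{t'}v|_\infty+|HY_tv|_\infty\lesssim m^2M^{-1/2}\|v\|_a$ for all $v\in V_h$ and all $t,t'$;
\item[(b)] for every $x\in\ker H$ there is $v_x\in V_h$, supported in $Q$, with $Y_tv_x=x$ for all $t$ and $\|v_x\|_a\lesssim m^2|x|_\infty$.
\end{enumerate}
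\end{Lemma}

\begin{proof}
We construct a local system whose unknowns in each cell are called $X,W,P,P'$.

For $d=2$, use the cells $(j,t)\in\{1,\dots,m\}^2$ and the equations
\[
X_{j,t}=X_{j,t-1}\ \ (t>1),\qquad W_{j,t}=W_{j-1,t}+H_{tj}X_{j,t},\qquad W_{m,t}=0,
\]
where $W_{0,t}$ stands for zero.

For $d=3$, index the rows and columns of $H$ by $\{1,\dots,m\}^2$, and use the cells $(j,t)$ with $j\in\{1,\dots,m\}^2$ and $1\le t\le2\Delta m$. Again impose $X_{j,t}=X_{j,t-1}$. Assign a level $t$ to each nonzero $H_{ij}$, so that nonzeros on the same level have different values of $j_2$ and different values of $i_1$. A greedy choice succeeds, since each nonzero conflicts with fewer than $2\Delta m$ others. On the level of $H_{ij}$ impose the following equations:
\begin{itemize}
\item $P=X$ at $(j_1,j_2)$, and $P$ is equal in consecutive cells from there to $(i_1,j_2)$;
\item $P'=P$ at $(i_1,j_2)$, and $P'$ is equal in consecutive cells from there to $(i_1,i_2)$.
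\end{itemize}
Different nonzeros use different unknowns $P$ and $P'$. Finally, impose $W_{i,t}=W_{i,t-1}+H_{ij}P'_{i,t}$ if row $i$ has a nonzero $H_{ij}$ on level $t$, and $W_{i,t}=W_{i,t-1}$ otherwise. Here $W_{i,0}$ stands for zero, and we require $W_{i,2\Delta m}=0$.

Apply Lemma~\ref{lem:local}, extend the coefficient by $1$ to a cube, and let $Y_tv$ consist of the functionals that belong to the unknowns $X_{j,t}$. If all residuals are at most $\tau$, summing the equations along the paths gives $|Y_tv-Y_{t'}v|_\infty\le m\tau$ and $|HY_tv|_\infty\lesssim m^2\tau$. This proves (a). A vector $x\in\ker H$ extends to a solution $y$ in which the unused unknowns are zero. Its entries are $\lesssim m|x|_\infty$ if $d=2$ and $\lesssim|x|_\infty$ if $d=3$. In both cases $|y|\lesssim m^2|x|_\infty$, which proves (b).
\end{proof}

\section{A lower bound for Poisson-based preconditioners}\label{sec:lower}

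We encode a matrix whose kernel is large and far from all sparse vectors. We then show that a Poisson-based preconditioner is controlled by sparse vectors, apart from a term of small rank.

\begin{Lemma}\label{lem:exp}
There are absolute constants $\theta\in(0,1)$, $\Delta$ and $n_0$ such that, for every $n\ge n_0$, some $H\in\{0,1\}^{n\times n}$ has at most $\Delta$ nonzeros in each row and column, satisfies $\dim\ker H\ge n/2$, and obeys
\[
|x|_1\le2|Hx|_1\qquad\text{whenever }\nnz(x)\le\theta n .
\]
\end{Lemma}

\begin{proof}
We use two known facts. First, there are constants $D$ and $\theta$ such that, for all large $n$, there is a bipartite graph with $n$ left vertices of degree $D$ and at most $n/4$ right vertices, in which any $j\le\theta n$ left vertices have at least $\frac34Dj$ neighbors~\cite[Chapter 13]{FR}. Second, the adjacency matrix $H_0$ of such a graph satisfies $|H_0x|_1\ge\frac12D|x|_1$ whenever $\nnz(x)\le\theta n$~\cite[Theorem 1]{BGIKS}.

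Split each row of $H_0$ into as few rows as possible with at most $4D$ nonzeros each. This adds at most $n/4$ rows and does not decrease $|H_0x|_1$. Append zero rows to obtain a square matrix.
\end{proof}

\begin{Lemma}\label{lem:tree}
Let $L$ be a Stieltjes matrix, let $Z\neq0$ have at most $S$ nonzeros, and put $G=ZL^{-1}Z^T$. For every $D>0$ there are positive semidefinite matrices $G_0,G_1,\dots,G_l$, with $l\le S$, such that
\[
G\le G_0+G_1+\dots+G_l,\qquad\operatorname{rank}G_0\le S/D .
\]
Moreover, for $i\ge1$, we have $G_i\le S^3G$ and $G_i$ has at most $D$ nonzero rows.
\end{Lemma}

\begin{proof}
Let $I$ index the nonzero columns of $Z$, so that $|I|\le S$. The submatrix $(L^{-1})_{II}$ is the inverse of a Schur complement of $L$, and this Schur complement is again a Stieltjes matrix. We may therefore assume that $L$ is indexed by $I$. The vector $w=L^{-1}\mathbf 1$ is positive. With $W=\operatorname{diag}(w)$, replace $L$ by $WLW$ and $Z$ by $ZW$. This changes neither $G$ nor the pattern of $Z$, and it makes the row sums of $L$ positive. Hence $L$ is the Laplacian of a connected weighted graph on $I$ and one grounded vertex.

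As in Vaidya's preconditioner (see~\cite{BGHNT}), let $\widehat L$ be the grounded Laplacian of a spanning tree of maximum weight. The graph has at most $S^2$ edges. The ends of each edge are joined by a tree path with at most $S$ edges, none of smaller weight. The Cauchy--Schwarz inequality along these paths gives $\widehat L\le L\le S^3\widehat L$, and so
\begin{equation}\label{eq:tree}
G\le Z\widehat L^{-1}Z^T\le S^3G .
\end{equation}

Root the tree at the grounded vertex. Give each $i\in I$ a load equal to the number of nonzeros in column $i$ of $Z$. As long as possible, choose a deepest vertex of $I$ whose remaining subtree has load greater than $D$, put it into a set $J$, and discard that subtree. Then $|J|\le S/D$. Removing $J$ and the root from the original tree leaves components $I_1,\dots,I_l$, each of load at most $D$.

The restriction of $\widehat L$ to $I\setminus J$ is block diagonal with blocks $\widehat L_{I_iI_i}$. Let $Z_i$ consist of the columns of $Z$ in $I_i$. The block inverse formula gives
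\[
Z\widehat L^{-1}Z^T=G_0+\sum_{i=1}^lG_i,\qquad G_i=Z_i\,(\widehat L_{I_iI_i})^{-1}Z_i^T,
\]
where $G_0$ is positive semidefinite of rank at most $|J|$. The assertions follow from \eqref{eq:tree} and $\nnz(Z_i)\le D$.
\end{proof}

\begin{Theorem}[Lower Bound]\label{thm:lower}
Let $d\in\{2,3\}$ and $k\ge2$, and consider the Kuhn mesh of the unit cube. There is $c=c(d,k)>0$ with the following property. For $1\le s\le c\,h^{1-d}$, for $M\ge M_0$, and for either type \textup{(L)} or \textup{(C)}, there is a network coefficient such that every Poisson-based preconditioner $B$ of density $s$ satisfies
\[
\kappa(BA)\gtrsim s^{-22}M .
\]
In particular, $\kappa(BA)\gtrsim s^{-22}\chi$ for type \textup{(L)}, and $\kappa(BA)\gtrsim s^{-22}\eta^{2/(2k-1)}$ for type \textup{(C)}.
\end{Theorem}

\begin{proof}
Take $\theta$, $\Delta$ and $n_0$ from Lemma~\ref{lem:exp} and $C_1$ from Lemma~\ref{lem:matrix}, and put $C_0=(2kC_1)^d$. Let $m\ge2$ be the least integer such that
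\[
n:=m^{d-1}\ge\max\{n_0,\ 3C_0s/\theta\}.
\]
Then $m\le n\lesssim s$, and $C_1m\le1/h$ if $c$ is small. Apply Lemma~\ref{lem:matrix} to the matrix $H$ of Lemma~\ref{lem:exp}. Place at least $(2C_1mh)^{-d}$ nonoverlapping integer translates of $Q$ in $\overline\Omega$, each with the resulting coefficient. Put $\alpha=1$ elsewhere.

Let $B=\Pi L^{-1}\Pi^T$ have density $s$, and scale it so that
\[
B\le A^{-1}\le\kappa B,\qquad\kappa=\kappa(BA).
\]
Since $N\le(k/h)^d$, the rows of $\Pi$ that belong to the interior of some translate contain at most
\[
S:=C_0\,s\,nm\le\theta n^2m/3\le n^3
\]
nonzeros. For this translate, stack $Y_1,\dots,Y_m$ into a matrix $Y$. The pairs of vertices are disjoint, so $Z=Y\Pi$ has at most $S$ nonzeros. Apply Lemma~\ref{lem:tree} to $G=ZL^{-1}Z^T=YBY^T$ with $D=\theta nm$. Then $\operatorname{rank}G_0\le n/3$.

We claim that
\begin{equation}\label{eq:sparse}
|Yv|^2\lesssim n^7M^{-1}\|v\|_a^2\qquad\text{if }\nnz(Yv)\le D .
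\end{equation}
Indeed, some $Y_tv$ has at most $\theta n$ nonzeros. With $\tau=m^2M^{-1/2}\|v\|_a$, Lemmas~\ref{lem:exp} and~\ref{lem:matrix}(a) give $|Y_tv|\le2|HY_tv|_1\lesssim n\tau$. By Lemma~\ref{lem:matrix}(a) again, $|Y_{t'}v|\lesssim n\tau$ for all $t'$. Thus $|Yv|^2\lesssim mn^2\tau^2$, which implies \eqref{eq:sparse}.

Let $i\ge1$, and let $g$ be a leading eigenvector of $G_i$, scaled so that $|g|^2=\|G_i\|$. It has at most $D$ nonzeros, and
\[
gg^T\le G_i\le S^3\,YA^{-1}Y^T .
\]
The matrix $Y$ has full row rank. So $v=A^{-1}Y^T(YA^{-1}Y^T)^{-1}g$ satisfies $Yv=g$ and $\|v\|_a^2=g^T(YA^{-1}Y^T)^{-1}g\le S^3$. By \eqref{eq:sparse}, $\|G_i\|\lesssim S^3n^7/M$.

The vectors $\xi=m^{-1/2}(x,\dots,x)$ with $x\in\ker H$ form a space of dimension at least $n/2$. One of them satisfies $|\xi|=|x|=1$ and $G_0\xi=0$. For this vector,
\[
\xi^TYA^{-1}Y^T\xi\le\kappa\,\xi^TG\xi\le\kappa\sum_{i\ge1}\|G_i\|\lesssim\kappa\,S^4n^7/M\le\kappa\,n^{19}/M .
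\]
On the other hand, Lemma~\ref{lem:matrix}(b) gives
\[
\xi^TYA^{-1}Y^T\xi\ge\frac{(\xi^TYv_x)^2}{\|v_x\|_a^2}\gtrsim\frac m{m^4}\ge n^{-3}.
\]
Hence $\kappa\gtrsim M/n^{22}\gtrsim M/s^{22}$.
\end{proof}

\begin{remark}[Sharpness]\label{rem:sharp}
By Theorem~\ref{thm:upper}(ii), the first power of $\chi$ is attained with bounded density. The range of $s$ is sharp as well, by the factorization $A^{-1}=XX^T$ of Tufo and Fischer~\cite{TF}. To see this, bisect the cube recursively along mesh hyperplanes, and $a$-orthonormalize the nodal basis in nested dissection order. A box of side $b$ contributes $O(b^{d-1})$ functions, each supported in that box. There are $O((hb)^{-d})$ such boxes. Summing over dyadic $b\lesssim1/h$ gives $\nnz(X)\lesssim h^{1-2d}\simeq N^{2-1/d}$. So $A^{-1}$ itself is Poisson-based of density $O(h^{1-d})$, for every $\alpha$. We have not tried to optimize the exponent $22$.
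\end{remark}

\begin{remark}[Successive Corrections]
The theorem also limits multiplicative methods. Let $B_i=\Pi_iL_i^{-1}\Pi_i^T\le A^{-1}$ with Stieltjes matrices $L_i$, $1\le i\le J$. Put $T_i=B_iA$, $\mathcal E_0=I$ and $\mathcal E_i=(I-T_i)\mathcal E_{i-1}$, and suppose that $\|\mathcal E_J\|_a^2=1-1/K$. By induction, $\|v-\mathcal E_iv\|_a\le\sum_{j\le i}\|T_jv\|_a$. Hence
\[
\|v\|_a^2/K\le2\sum_i\|T_i^{1/2}\mathcal E_{i-1}v\|_a^2\le2J^2\sum_ia(T_iv,v).
\]
Thus the Poisson-based preconditioner $B=\sum_iB_i$ has $\kappa(BA)\le2J^3K$.
\end{remark}

\begin{remark}[Dependence on the Contrast]
Suppose that $1\le\alpha\le\eta$ on $T$, and that $g$ has degree at most $k-1$ with $\sup_T|g|=1$. Splitting $T$ at $|g|=\tau$ and using \eqref{eq:remez} gives
\[
\int_T\alpha\,dx\lesssim\big(\tau^{-2}+\eta\,\tau^{1/(k-1)}\big)\int_T\alpha g^2\,dx .
\]
Optimizing $\tau$, we may replace $\chi$ by $\eta^{(2k-2)/(2k-1)}$ in \eqref{eq:chi} and in Theorem~\ref{thm:upper}. Type (L) gives the lower bound $\eta^{2/3}$ at fixed density. The optimal exponent of the contrast is therefore $2/3$ for $k=2$. For $k\ge3$ we do not determine it.
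\end{remark}

\section{General solvers}\label{sec:hard}

Theorem~\ref{thm:lower} leaves open methods of other forms, such as multigrid cycles adapted to $A$ on many levels. We now place no restriction on the method. A \emph{$K$-step} for \eqref{eq:prob} is any computation of a function $\widetilde u\in V_h$ with
\[
\|u-\widetilde u\|_a^2\le(1-1/K)\,\|u\|_a^2 .
\]
One application of a positive definite preconditioner $B$, followed by a line search, is a $K$-step with $K=\kappa(BA)$. By Theorem~\ref{thm:upper} and Remark~\ref{rem:cost}, $K\lesssim\chi$ is attainable at nearly linear cost.

\begin{Theorem}[Reduction of General Linear Systems]\label{thm:hard}
Fix $d\in\{2,3\}$, $k\ge2$, one of the types \textup{(L)} and \textup{(C)}, and numbers $\sigma\ge1$, $p\ge0$ and $\delta\in(0,1]$. Suppose that, for all network coefficients of that type on Kuhn meshes of the unit cube, some algorithm performs a $K$-step with
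\[
K=O\big(N^pM^{1-\delta}\big)
\]
in $O(N^\sigma\log^p(NM))$ operations. Let $G\in\mathbb Z^{n\times n}$ and $b\in\mathbb Z^n$ have entries bounded in modulus by a given integer $U\ge\max\{n,2\}$. Assume that $Gx=b$ has a solution $x_*$ with $|x_*|_\infty\le U$. Then a vector $x$ with $|Gx-b|_\infty\le1/U$ can be computed in
\[
O\big(n^{2\sigma}\log^CU\big)\quad\text{if }d=2,\qquad\qquad O\big(\nu^{3\sigma/2}\log^CU\big)\quad\text{if }d=3
\]
operations. Here $\nu=n+\nnz(G)$, and the constants are independent of $G$, $b$ and $U$.
\end{Theorem}

\begin{proof}
Introduce an unknown $x_0$ and consider $Gx-x_0b=0$. For $0\le j\le n$ and $0\le l\le\log_2U$, introduce unknowns that represent $2^lx_j$ through
\[
x_{j,0}=x_j,\qquad x'_{j,l}=x_{j,l},\qquad x_{j,l+1}=x_{j,l}+x'_{j,l}.
\]
Binary expansion of the entries gives a system with coefficients in $\{0,\pm1\}$. It has $O(n\log U)$ equations and unknowns and $O(\nu\log U)$ nonzeros. If $d=3$, split each equation by partial sums, and replace each unknown by a chain of equal copies, one for each occurrence. This leaves at most three nonzeros in each row and column. Padding with zeros gives a square matrix $H$ of order $m^{d-1}$, where
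\[
m=O(n\log U)\ \text{ if }d=2,\qquad m^2=O(\nu\log U)\ \text{ if }d=3 .
\]
For a vector $z$ of unknowns of $H$, let $(x_0,x)$ denote its original components. The vector $(1,x_*)$ extends to some $z_*\in\ker H$ with $|z_*|_\infty\le U^C$. Residuals add up along the chains and are doubled at most $\log_2U$ times. Hence, for every $z$,
\begin{equation}\label{eq:back}
|Gx-x_0b|_\infty\le U^C|Hz|_\infty .
\end{equation}

Apply Lemma~\ref{lem:matrix} to $H$ with $\overline\Omega=Q$, so that $N\simeq m^d$. The layout and the stiffness matrix can be formed in $O(N)$ operations. Indeed, only finitely many cell patterns occur, and for small $\varepsilon$ the entries of the element matrices are fixed Laurent polynomials in $\varepsilon$.

Let $f(v)$ be the component $x_0$ of $Y_1v$, and perform one $K$-step for this right-hand side. Then
\[
\|u\|_a^2/K\le\|u\|_a^2-\|u-\widetilde u\|_a^2=2f(\widetilde u)-\|\widetilde u\|_a^2\le f(\widetilde u)^2/\|\widetilde u\|_a^2 .
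\]
Also $1=f(v_{z_*})\le\|u\|_a\|v_{z_*}\|_a$. Therefore $v=\widetilde u/f(\widetilde u)$ is well defined, and
\[
\|v\|_a\le K^{1/2}\|v_{z_*}\|_a\lesssim K^{1/2}m^2U^C .
\]
The vector $z=Y_1v$ has $x_0=1$. By Lemma~\ref{lem:matrix}(a) and \eqref{eq:back},
\[
|Gx-b|_\infty\lesssim m^4U^{2C}(K/M)^{1/2}\le U^{C'}M^{-\delta/2}.
\]
Taking for $M$ a sufficiently large fixed even power of $U$ makes the residual at most $1/U$. Then $\log(NM)=O(\log U)$, and the operation counts follow from $N\simeq m^d$.
\end{proof}

\begin{remark}[Consequences]
For type (L), the hypothesis reads $K=O(N^p\chi^{1-\delta})$. For type (C), it is met by any method whose convergence rate is independent of the mesh and the contrast when the better conductor is convex in each element. If the algorithm is randomized, its success probability carries over.

For $d=2$ and $\sigma=1$, the conclusion is a nearly quadratic solver for dense systems, whose existence is a long-standing question; see~\cite{DNR}. For $d=3$, any $\sigma<4/3$ gives a subquadratic operation count for systems with $O(n)$ nonzeros. The conjugate gradient method gives a quadratic count in exact arithmetic, and this has only recently been matched, up to logarithmic factors, in bit complexity~\cite{Kel}. Theorem~\ref{thm:hard} is a reduction and does not assert that such solvers are impossible.
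\end{remark}

\section{Conclusions}

Whether a high-order diffusion problem can be reduced robustly to a low-order one depends on the shape of the coefficient inside the elements. For quasiconvex coefficients on shape-regular meshes, an explicit Laplacian on the B\'ezier net does so, with constants that depend on the degree but not on the contrast or the cuts. For thin conducting layers in two and three dimensions, no Poisson-based preconditioner of bounded density does so, for any degree $k\ge2$. The best worst-case bound in this class is of the order of the ratio of arithmetic to harmonic means, and the simple two-level method already converges with a constant of that order. A smaller power of this ratio at nearly linear cost would give faster algorithms for general linear systems.

\end{document}
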